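# Probing Classifiers Scored by Precision are Reliable for Concept Removal and Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept that we want to remove from a neural representation is usually correlated with features that we want to keep. Kumar, Tan and Sharma showed that standard removal methods then fail, even when the representation is disentangled and the concept is linearly separable. They conjectured that every probing-based method fails in a similar way.

We give a probing-based method that succeeds, and we determine what success costs. Suppose that changing the concept label reweights the task features by at most a factor $\Gamma$. If an adversarial linear probe is scored by its *precision* instead of its accuracy, then removal converges to the true concept subspace. The method needs no task labels, counterfactual pairs or independence assumption. The task features may have any unknown distribution with tails lighter than exponential.

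Consider sub-Gaussian task features in dimension $d$, a concept direction with margin and size of order $\gamma$, and a small target angle $\varepsilon$. Put $L\asymp(\log\Gamma/\gamma\varepsilon)^2$. Then $d\,e^{\Theta(L)}$ samples are necessary and sufficient. We also give an algorithm with running time $d^{O(L)}$ and show that statistical query algorithms need $d^{\Omega(L)}$. The same score gives a sound test of whether a nonlinear model uses a concept.

## 1 Introduction

A trained encoder often represents a concept that a downstream classifier should ignore, such as negation or an author's gender. Removal methods train a probing classifier to predict the concept and edit the representation until the probe fails. The edit is either computed directly from a fixed representation [2, 3] or learned against the probe as an adversary [4, 5]. Such edits are also used to detect whether a model relies on a concept [6].

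Kumar, Tan and Sharma [1] identified a basic obstacle. A probe uses the features that the concept *causes*, but also those that are merely *correlated* with it. They proved that null-space projection and adversarial removal fail in a setting chosen to favor the probe, and conjectured that the failure extends to all methods built on probing classifiers. Later methods avoid the obstacle by requiring labels for the features to be kept [7, 8, 9], or by assuming that these features are independent of the concept [10]. This leaves the underlying question: can the two kinds of features be told apart from concept labels alone, and at what cost?

In this paper, we answer the question for linearly encoded concepts. Our starting point is that an imperfect correlation *reweights* the distribution of a feature by a bounded factor, whereas a causal effect *moves* it. The two look alike in the bulk of the distribution, which is what accuracy measures. In a light tail, a move changes probabilities by an unbounded factor. A feature that depends on the concept therefore admits a threshold probe that fires rarely and is almost always right. A feature that is only correlated with the concept does not.

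Our contributions are as follows.

- **A consistent removal method** (Theorem 3.2). Minimizing the best precision of a linear probe recovers the concept subspace. The correlation may be nonlinear and may pass through any number of unlabeled features.
- **A polynomial-time algorithm** (Theorem 3.3). For fixed accuracy and model parameters, the subspace can be found in time polynomial in the dimension, for every sub-Gaussian distribution.
- **Matching lower bounds** (Theorem 3.4). The exponent in the sample size is optimal among all methods, and the exponent in the running time is optimal among statistical query methods, both up to constant factors.
- **A detection test** (Theorem 3.5). It applies to arbitrary nonlinear models and controls false alarms under correlation.

## 2 Concept removal under correlation: Background and problem statement

Let $z\in\mathbb R^d$ be the output of a frozen encoder, and let $y_p$ be a concept label with $K\ge2$ values. We write $P_a,\mathbb E_a$ for probability and expectation given $y_p=a$. We observe $n$ independent representations from each class, and write $\hat P_a,\hat{\mathbb E}_a$ for the empirical versions. The letters $C,c$ denote positive universal constants.

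Following [1], a feature is *concept-causal* if intervening on the concept changes it. We suppose that interventions move $z$ within an unknown subspace $S$ of known dimension $1\le r<d$. Write $\Pi_W$ for the orthogonal projection onto $W$. The desired *clean* representation is $\Pi_{S^\perp}z$.

**Definition 2.1 ($\varepsilon$-removal).** An $r$-dimensional subspace $W$ is an $\varepsilon$-removal if
$$\operatorname{dist}(W,S):=\|\Pi_W-\Pi_S\|_{\rm op}=\max\{|\Pi_Sw|:\ w\perp W,\ |w|=1\}\le\varepsilon .$$

This distance is the sine of the largest principal angle between $W$ and $S$.

**Existing removal methods.** A projection defeats all linear probes with convex losses exactly when it equalizes the class means [3]. The difference of the class means contains both the effect of the concept and the mean difference of the correlated features. When the latter lies outside $S$, such a projection removes the wrong subspace at every sample size.

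## 3 Removal using a probing classifier can be made reliable

We first show how correlated and concept-causal features differ (§3.1). We then turn this difference into a removal method (§3.2) and an efficient algorithm (§3.3). Lower bounds follow in §3.4, and detection in §3.5.

### 3.1 Telling causal features from correlated ones: Reweighting and shifting

**Assumption 3.1 (Linearly encoded concept).** We have $z=z_m+z_p$, where $z_p\in S$ and $|z_p|\le B$. Interventions on the concept leave the task features $z_m\in\mathbb R^d$ unchanged and keep $z_p$ in this ball.

Neither summand is observed, and $z_p$ may depend on $z_m$. The disentangled representation of [1], written in an unknown basis, is the case where $z_m$ lies in a complement of $S$. In that case $\Pi_{S^\perp}z$ determines all of $z_m$.

**Assumption 3.2 (Imperfect correlation).** For some $\Gamma\ge1$, all labels $a,b$ and all measurable $A$,
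$$P_a(z_m\in A)\le\Gamma\,P_b(z_m\in A).$$

For example, suppose a balanced binary task label agrees with a balanced concept label with probability $\kappa\in[\frac12,1)$, as in the experiments of [1]. If $z_m$ is related to the concept only through that label, then $\Gamma=\kappa/(1-\kappa)$ works. In general no such label needs to exist.

**Assumption 3.3 (Separation).** There are $0<\gamma\le2B$ and $0<\alpha\le1$ with the following property. For every unit $u\in S$, possibly after replacing $u$ by $-u$, there are labels $a,b$ and a measurable function $T$ such that
$$P_b\big(u\cdot z_p\le T(z_m)\big)=1,\qquad P_a\big(u\cdot z_p\ge T(z_m)+\gamma\mid z_m\big)\ge\alpha\quad\text{a.s.}$$

This covers three common cases.

1. A one-dimensional concept feature separates two labels with margin $\gamma$. This is the separability assumption of [1], stated for the population, and $\alpha=1$.
2. Each label adds its own vector, $z_p=v_{y_p}$, and the differences $v_a-v_b$ span $S$.
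3. The concept contributes nothing when absent. When present, it contributes one of several vectors that span $S$, such as those of different negation words. Each has probability at least $\alpha$ given $z_m$.

The last assumption is used only where stated. It also fixes the unit of length.

**Assumption 3.4 (Sub-Gaussian task features).** For all labels $a$, unit vectors $w$ and $t\ge0$, we have $P_a(|w\cdot z_m|\ge t)\le2e^{-t^2/2}$.

**What an $\varepsilon$-removal achieves.** It meets both goals set in [1]. First, any intervention on the concept changes $\Pi_{W^\perp}z$ by at most $2\varepsilon B$. Second, the task features survive. The matrix $\Pi_W-\Pi_S$ has rank at most $2r$, and Assumption 3.4 gives $\mathbb E_a(w\cdot z_m)^2\le4$. Hence, in every dimension,
$$\big(\mathbb E_a|\Pi_{W^\perp}z-\Pi_{S^\perp}z|^2\big)^{1/2}\le\varepsilon\,(B+3\sqrt r).$$

Our bounds use the two parameters
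$$\Lambda=1+\log\frac{\Gamma}{\alpha},\qquad L=\Big(\frac{\Lambda}{\gamma\varepsilon}\Big)^2+r\Lambda\Big(\frac B\gamma\Big)^2 .$$

**Lemma 3.1.** *Let Assumptions 3.1–3.3 hold. Let $w$ be a unit vector and $\theta=|\Pi_Sw|$.*

1. ***Clean features are reweighted.*** *If $\theta=0$, then $P_a(w\cdot z\ge s)\le\Gamma P_b(w\cdot z\ge s)$ for all $a,b,s$.*
2. ***All other features are shifted.*** *If $\theta>0$, then, possibly after replacing $w$ by $-w$, there are labels $a,b$ such that for all $s\in\mathbb R$ and $t>0$,*
$$P_b(w\cdot z\ge s)\le\frac\Gamma\alpha\,P_a(w\cdot z\ge s+\gamma\theta),\qquad \mathbb E_ae^{tw\cdot z}\ge\frac\alpha\Gamma\,e^{t\gamma\theta}\,\mathbb E_be^{tw\cdot z}.$$

*Proof Sketch.* Compare both classes with $w\cdot z_m+\theta T(z_m)$, which depends only on the task features. The proof is in §B.2.

### 3.2 Success of adversarial removal: Scoring the probe by precision

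Fix $\delta\in(0,1)$ and $n\ge d$. For a sufficiently large universal constant $C_0$, put
$$\tau=C_0\,\frac{d\log(2n/d)+\log(K/\delta)}{n}.$$
A linear probe on $\Pi_{W^\perp}z$ fires on a halfspace $H=\{z:w\cdot z\ge s\}$ with $w\perp W$. Define the *precision score*
$$\hat R(W)=\max_{a,b}\ \max_{H}\ \frac{\hat P_a(H)+\tau}{\hat P_b(H)+\tau}.$$
Apart from the pseudo-count $\tau$, this ratio is the odds that the probe is right when it fires, on balanced data. Let $\hat S$ minimize $\hat R$ over $r$-dimensional subspaces. A minimizer exists because $\hat R$ takes finitely many values. The method does not use $\Gamma,\alpha,\gamma$ or $B$.

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold. Let $Q$ satisfy $P_a(|w\cdot z_m|\ge Q)\le\tau$ for all $a$ and unit $w$. If $\ell:=\log\frac1{2\tau}\ge24\Lambda B/\gamma$, then with probability at least $1-\delta$,*
$$\operatorname{dist}(\hat S,S)\le\frac{12\,\Lambda\,Q}{\gamma\,\ell}.$$
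*In particular:*

1. ***Consistency.*** *If the tails of $z_m$ are lighter than exponential, meaning that one can take $Q=o(\log(1/\tau))$, then the bound tends to zero as $n\to\infty$.*
2. ***Sample size.*** *Under Assumption 3.4, if $n\ge(d+\log(K/\delta))\,e^{CL}$, then $\hat S$ is an $\varepsilon$-removal with probability at least $1-\delta$.*

*Proof Sketch.* The true subspace has score $O(\Gamma)$, so $\hat S$ does too. Suppose a feature $w\perp\hat S$ has $|\Pi_Sw|=\theta$. Lemma 3.1 lets us pass from class $b$ to class $a$ while raising a threshold by $\gamma\theta$. The low score lets us pass back at the same threshold. Each round trip loses only a factor $e^{O(\Lambda)}$ in probability. Repeating it forces a heavy tail unless $\theta$ is small. The proof is in §B.3.

Thus, once the correlation is imperfect and the tails are light, adversarial removal with a linear probe can succeed in the disentangled and separable setting of [1].

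### 3.3 Success in polynomial time: Null-space removal that gives directions back

Minimizing $\hat R$ is a nonconvex problem. For an efficient method we replace halfspaces by squares of polynomials, so that the best probe solves a generalized eigenvalue problem. As in null-space removal [2], the probe suggests a direction to remove. Each step then restores another direction, so exactly $r$ dimensions are removed at all times.

Let $G\sim N(0,I_d)$ be independent of the data. Expectations over $G$ are computed exactly. This noise is used only to fit the probes.

**Algorithm 1.** The inputs are the sample and $r,\gamma,B,\Lambda,\varepsilon$. Set $k=\lceil C_1L\rceil$ for a sufficiently large universal constant $C_1$. Start with any $r$-dimensional $W$ and $\theta_0=1$.

While $\theta_0>\varepsilon$, put
$$\rho=\sqrt r\,\theta_0,\qquad\sigma=\max\{1,\,2B\rho/\sqrt\Lambda\},$$
and grow a tree of subspaces from the root $W$ to depth $16k$. Then replace $W$ by any node that passes, and halve $\theta_0$. A node $V$ is processed as follows.

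1. **Probe.** Maximize $\hat{\mathbb E}_a\,p(z+\sigma G)^2\big/\hat{\mathbb E}_b\,p(z+\sigma G)^2$ over labels $a,b$ and nonzero polynomials $p=p\circ\Pi_{V^\perp}$ of degree at most $k$. The node *passes* if the maximum is at most $8e^{2\Lambda}$.
2. **Remove a direction.** Otherwise, for the maximizing $a$ and $p$, diagonalize $\hat M=\hat{\mathbb E}_a[\nabla p(z+\sigma G)\nabla p(z+\sigma G)^\top]$. Let $x$ range over the resulting unit eigenvectors with positive eigenvalue.
3. **Give one back.** For each $x$, let $y$ range over a $\rho/(4\sqrt k)$-net of the unit sphere of $V+\mathbb Rx$. Create the child $(V+\mathbb Rx)\cap y^\perp$.

Return the final $W$, or fail if some tree has no passing node.

**Theorem 3.3.** *Let Assumptions 3.1–3.4 hold and $0<\varepsilon<1$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-removal using*
$$(K/\delta)^{O(1)}\,\big(d\,(1+B)\,(k/\varepsilon)^r\big)^{O(k)},\qquad k=O(L),$$
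*samples and operations.*

We count real arithmetic operations, and treat a symmetric eigendecomposition as exact and of polynomial cost. When the other parameters are fixed, the running time is $d^{O(L)}$.

*Proof Sketch.* A polynomial that barely varies along $S$ has comparable second moments in all classes. So a probe with a large ratio has a large gradient along $S$. Gaussian smoothing bounds its total squared gradient by $k/\sigma^2$ times its second moment, whatever the data distribution. Hence some eigenvector of $\hat M$ has a correlation with $S$ that does not decay with $d$, and some child is closer to $S$ than its parent. Conversely, a truncated exponential shows that every passing node is close to $S$. The proof is in §C.

### 3.4 Fundamental limits to removal: Samples and computation

A *statistical query* method [26] accesses the data by choosing functions $f:\mathbb R^d\to[-1,1]$ and labels $a$, possibly adaptively. It receives $\mathbb E_af(z)$ up to an adversarial error $\eta$. This covers methods driven by average probe accuracies, bounded losses or clipped gradients, with probes of any architecture.

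**Theorem 3.4.** *Let $\Gamma\ge2$, $\varepsilon\le1/5$, $\gamma\varepsilon\le c$ and $d\ge20$. Suppose a method returns an $\varepsilon$-removal with probability at least $2/3$ on every instance of Assumptions 3.1–3.4 with $K=2$, $r=1$, $\alpha=1$ and $B=2\gamma$.*

1. ***Samples.*** *If it uses $n$ samples per class, then $n\ge d\,e^{cL}$.*
2. ***Computation.*** *If it uses $J$ statistical queries with error $\eta$, and $d\ge L^2$, then $J/\eta^2\ge d^{\,cL}$.*

*Both bounds hold even if the representation is promised to be disentangled in some basis and the concept to be linearly separable.*

*Proof Sketch.* We tilt the concept direction toward a hidden direction $u$, and choose a correlation that cancels the resulting shift except in the far tails. The data then differ from an uncorrelated instance by $e^{-\Omega(L)}$ in $\chi^2$ divergence, and agree with it in $\Omega(L)$ moments. The proof is in §D.

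**Failure Mode.** On these instances, removing the difference of the class means leaves every probe within $e^{-\Omega(L)}$ of chance accuracy. Yet the concept still moves every edited representation by $5\gamma\varepsilon$. This is the quantitative sense in which the warning of [1] applies to all methods.

### 3.5 Implications for detection: A test for arbitrary models

Detection does not need a linear representation. Let $Y^0$ and $Y^1$ be the real-valued scores that a model gives an input when a binary concept is absent and present. We observe only $Y=Y^{y_p}$. Compute the precision score of this one-dimensional data, taking $d=1$ and $W=\{0\}$. *Flag* the model if the score exceeds $4\Gamma$.

**Theorem 3.5.** *Suppose $Y^0$ satisfies Assumptions 3.2 and 3.4 in place of $z_m$.*

1. ***Soundness.*** *If $Y^1=Y^0$, the model is flagged with probability at most $\delta$, for every $n$.*
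2. ***Power.*** *Let $\Delta>0$, and suppose $P_1(Y^1\ge Y^0+\Delta\mid Y^0)\ge\alpha$ almost surely. If $n\ge\log(2/\delta)\,e^{C(\Lambda+\Lambda^2/\Delta^2)}$, the model is flagged with probability at least $1-\delta$.*
3. ***Optimality.*** *For $\Gamma\ge2$, $\alpha=1$ and $\Delta\le c$, any test that distinguishes these two cases with error probabilities at most $1/3$ needs $n\ge e^{c\Lambda^2/\Delta^2}$.*

The proofs are in §B.4 and §D.3. Soundness is the property that [1] found to be missing from amnesic probing [6].

## 4 Examples: The role of each assumption

In these examples $y_p\in\{0,1\}$, and $X$ is independent of $y_p$.

**Exponential tails are too heavy.** Let $z=(X,\gamma y_p)$, where $X$ has density $\frac12e^{-|x|}$. For every $|h|\le\log\Gamma$, the decomposition
$$z_m=(X-hy_p,\,0),\qquad z_p=y_p\,(h,\gamma)$$
satisfies Assumptions 3.1–3.3. So the data do not determine $S$, and the tail condition in Theorem 3.2(1) cannot be relaxed to $Q=O(\log(1/\tau))$.

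**A common support is not enough.** Take $X$ Gaussian in the same example. For every $h$, the two laws of $z_m$ have light tails and are mutually absolutely continuous. So Assumption 3.2 cannot be weakened to mutual absolute continuity.

**One separating direction is not enough when $r\ge2$.** Let $X$ be a uniform sign and $z=(y_p,\,X,\,(2y_p-1)X)$. Either of the last two coordinates can be the task feature, with the other two forming $z_p$. In both readings $\Gamma=1$ and $z_p$ separates the labels. Hence no method recovers $S$ from linear separability alone.

In the last example $z_p$ depends on $z_m$ within each class. Without such dependence, safe removal is possible at the population level even when Assumption 3.3 fails. Call $w$ *balanced* if $\log\mathbb E_ae^{tw\cdot z}-\log\mathbb E_be^{tw\cdot z}$ is bounded in $t\in\mathbb R$ for all $a,b$.

**Proposition 4.1.** *Let Assumptions 3.1, 3.2 and 3.4 hold, with $z_m$ and $z_p$ independent given $y_p$. Let $W$ be minimal among subspaces such that every $w\perp W$ is balanced. Then $W\subseteq S$, and no linear probe on $\Pi_{W^\perp}z$ separates two classes with positive margin.*

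*Proof.* The moment generating functions factor, and the factors from $z_m$ have ratio in $[1/\Gamma,\Gamma]$. So whether $w$ is balanced depends only on $\Pi_Sw$. Every vector in $W^\perp+S^\perp=(W\cap S)^\perp$ is therefore balanced, and minimality gives $W\subseteq S$. If $w$ separated two classes with positive margin, the log-ratio would grow at least linearly in $t$. ∎

## 5 Related work

**Concept removal methods.** Linear methods [2, 3, 5] and recent nonlinear methods [10, 11] aim to make the concept unpredictable. The guarantees of [10] assume that the retained content is independent of the concept. The methods of [7, 8, 9] protect task information with the help of task labels. Veitch et al. [12] derive conditional independences from counterfactual invariance, and Fawkes and Evans [13] show that the converse fails. Our results allow unlabeled correlated features and give an approximate counterfactual guarantee from finite data.

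**Identification from supports and tails.** Supports have been used to identify or align representations in [14, 15, 16]. Reading an effect from the tails under selection is known in econometrics as identification at infinity [17, 18]. The principle behind Theorem 3.2 belongs to this line of work. Scoring an adversary at low false-positive rates is standard in membership inference [24], and our chain of inequalities resembles group privacy [25].

**Estimation with missing data.** The closest quantitative results concern a Gaussian distribution observed after a bounded reweighting. Ma et al. [19] show that its mean can be estimated at a logarithmic rate, and [20, 21] establish computational gaps in high dimension. Theorem 3.4 is a version of those lower bounds for concept removal. It uses the hidden-direction method of [22], and we claim no novelty for that technique.

Our upper bounds have no Gaussian reference distribution and no fixed shift to estimate. Both class distributions are unknown, the effect may vary with the input, and the target is a subspace. Extracting a subspace from the gradients of a polynomial was used for Gaussian data in [23]. Lemma C.2 makes this idea work for arbitrary distributions in our model.

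## 6 Conclusion

Under bounded correlation, concept labels alone suffice to separate linearly encoded concept features from correlated task features. The evidence lies in the examples on which a probe is most confident. Scoring probes by precision uses this evidence at the optimal exponent in the sample size, and Algorithm 1 uses it in polynomial time. We therefore suggest reporting a probe's precision at low recall alongside its accuracy.

**Limitations.** Our removal results require a linearly encoded concept. Assumption 3.2 can be strong when many features each carry some information about the concept [27]. The worst-case cost is exponential in $1/\varepsilon^2$, and Algorithm 1 is not intended as a practical implementation. The computational lower bound applies only to statistical query methods. We do not claim optimal dependence on $r$, $\alpha$ or $B/\gamma$, and we report no experiments.

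## A Broader Impact

A clean representation keeps the correlated features, so the concept remains partly predictable from it. Our guarantees concern interventions on the concept. They do not imply demographic parity.

## B Precision Probes: Setup and Proofs

### B.1 Standard facts

**(F1) Relative deviations** [28, Theorem 5.1]. For a class of sets with growth function $\mathcal S$, let $\tau'=4(\log\mathcal S(2n)+\log(8/\delta))/n$. With probability at least $1-\delta$, every set $H$ in the class satisfies
$$P(H)-\hat P(H)\le\sqrt{\tau'P(H)},\qquad\hat P(H)-P(H)\le\sqrt{\tau'\hat P(H)}.$$

**(F2) Gaussian inequalities** [29]. Let $G$ be standard Gaussian and $p$ a polynomial of degree at most $k$. Then
$$\operatorname{Var}p(G)\le\mathbb E|\nabla p(G)|^2\le k\,\mathbb Ep(G)^2,\qquad\mathbb Ep(G)^4\le9^k\big(\mathbb Ep(G)^2\big)^2.$$

**(F3) Hermite polynomials** [29; 30, §22.14]. The orthonormal Hermite polynomials satisfy $|H_j(x)|\le2e^{x^2/4}$. For unit vectors $u,u'$,
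$$\mathbb E\,H_i(u\cdot G)H_j(u'\cdot G)=\mathbf 1_{i=j}\,(u\cdot u')^j.$$

Since $B/\gamma\ge\frac12$ and $\Lambda\ge1$, we also have
$$L\ge\tfrac14,\qquad\Lambda B/\gamma\le2L.\tag{1}$$

### B.2 Proof of Lemma 3.1

If $\theta=0$, then $w\cdot z=w\cdot z_m$, and the claim is Assumption 3.2.

Otherwise, apply Assumption 3.3 to $u=\Pi_Sw/\theta$, changing the sign of $w$ if needed. We have $w\cdot z=w\cdot z_m+\theta\,u\cdot z_p$. Put $X=w\cdot z_m+\theta T(z_m)$. In class $b$, $w\cdot z\le X$ almost surely. In class $a$, $w\cdot z\ge X+\gamma\theta$ with probability at least $\alpha$ given $z_m$. Since $X$ is a function of $z_m$,
$$P_b(w\cdot z\ge s)\le P_b(X\ge s)\le\Gamma P_a(X\ge s)\le\frac\Gamma\alpha P_a(w\cdot z\ge s+\gamma\theta).$$
Multiplying by $te^{ts}$ and integrating over $s\in\mathbb R$ gives the second inequality. ∎

### B.3 Proof of Theorem 3.2

Halfspaces have VC dimension $d+1$. Apply (F1) to each class with confidence parameter $\delta/K$, and use $\sqrt{xy}\le(x+y)/2$. For $C_0$ large, with probability at least $1-\delta$,
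$$\tfrac12\big(P_a(H)+\tau\big)\le\hat P_a(H)+\tau\le2\big(P_a(H)+\tau\big)\tag{2}$$
for all labels $a$ and halfspaces $H$. We work on this event.

Lemma 3.1(1) and (2) give $\hat R(\hat S)\le\hat R(S)\le4\Gamma$. By (2) again, every halfspace whose normal is orthogonal to $\hat S$ satisfies
$$P_a(H)+\tau\le16\Gamma\,\big(P_b(H)+\tau\big)\quad\text{for all }a,b.\tag{3}$$

Suppose $\theta=\operatorname{dist}(\hat S,S)>0$. Choose a unit $w\perp\hat S$ with $|\Pi_Sw|=\theta$, and take its sign and the labels $a,b$ from Lemma 3.1(2). Let $F(s)=P_b(w\cdot z\ge s)+\tau$, which is nonincreasing. The lemma and (3) give
$$F(s)\le\frac\Gamma\alpha\big(P_a(w\cdot z\ge s+\gamma\theta)+\tau\big)\le\frac{16\Gamma^2}\alpha F(s+\gamma\theta)\le e^{3\Lambda}F(s+\gamma\theta).\tag{4}$$

Since $|w\cdot z_p|\le\theta B$, we have $F(-Q-\theta B)\ge1$ and $F(Q+\theta B)\le2\tau$. The number of steps of length $\gamma\theta$ needed to cross this interval is
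$$j=\Big\lceil\frac{2(Q+\theta B)}{\gamma\theta}\Big\rceil\le\frac{2Q}{\gamma\theta}+\frac{4B}\gamma .$$
Applying (4) $j$ times gives $1\le2\tau e^{3\Lambda j}$. Hence
$$\ell\le\frac{6\Lambda Q}{\gamma\theta}+\frac{12\Lambda B}\gamma\le\frac{6\Lambda Q}{\gamma\theta}+\frac\ell2 .$$
This is the stated bound. Claim 1 follows because $\tau\to0$ as $n\to\infty$.

For claim 2, a large enough $C$ gives $\ell\ge576L$. By (1), this implies $\ell\ge24\Lambda B/\gamma$. We may take $Q=\sqrt{2\log(2/\tau)}\le2\sqrt\ell$. Then
$$\theta\le\frac{24\Lambda}{\gamma\sqrt\ell}\le\frac\Lambda{\gamma\sqrt L}\le\varepsilon.\qquad∎$$

### B.4 Proof of Theorem 3.5, claims 1 and 2

Work on the event (2) for $Y$. If $Y^1=Y^0$, then Assumption 3.2 and (2) bound the score by $4\Gamma$. This proves claim 1.

Under the hypothesis of claim 2,
$$P_0(Y\ge s)\le\Gamma P_1(Y^0\ge s)\le\frac\Gamma\alpha P_1(Y\ge s+\Delta).$$
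Suppose the model is not flagged. Then (3) holds, so $F(s)=P_0(Y\ge s)+\tau$ satisfies $F(s)\le e^{3\Lambda}F(s+\Delta)$, as in (4). With $Q=2\sqrt\ell$, we have $F(-Q)\ge1$ and $F(Q)\le2\tau$. Thus
$$\ell\le3\Lambda\big(4\sqrt\ell/\Delta+1\big),$$
which implies $\ell\le\max\{6\Lambda,\,576\Lambda^2/\Delta^2\}$. This contradicts the assumed sample size when $C$ is large. ∎

## C Polynomial-Time Removal: Setup and Proof of Theorem 3.3

The proof has three ingredients. Empirical second moments are accurate (Lemma C.1), a failing node reveals a direction toward $S$ (Lemma C.2), and a passing node is close to $S$ (Lemma C.3). Throughout, write $\|f\|_a^2=\mathbb E_af(z+\sigma G)^2$.

### C.1 Concentration

**Lemma C.1.** *If $n\ge(K/\delta)(dk(1+B))^{Ck}$, then with probability at least $1-\delta$,*
$$\tfrac12\|p\|_a^2\le\hat{\mathbb E}_a\,p(z+\sigma G)^2\le2\|p\|_a^2\tag{5}$$
*for all labels $a$, all $\sigma\ge1$ and all polynomials $p$ of degree at most $k$.*

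*Proof.* It suffices to treat $\sigma=1$. For larger $\sigma$, apply that case to the translates $p(\cdot+\sqrt{\sigma^2-1}\,G')$ and average over an independent standard Gaussian $G'$.

Define the quadratic form $q_x(p)=\mathbb Ep(x+G)^2$, and put $m(x)=(1+\sqrt k|x|)^{2k}$. Taylor's formula and repeated use of (F2) give
$$\sqrt{q_x(p)}\le\sum_{j\le k}\frac{(\sqrt k|x|)^j}{j!}\sqrt{q_0(p)}\le\sqrt{m(x)\,q_0(p)}.$$
Exchanging the two centers gives $q_0\le m(x)q_x$. By Jensen's inequality, the form $\bar q=\mathbb E_aq_z$ satisfies $\bar q\ge q_0/\mathbb E_am(z)$.

Choose a basis that is orthonormal for $\bar q$. It has at most $(d+1)^k$ elements. In this basis the matrix of $q_z$ has mean $I$ and operator norm at most $m(z)\,\mathbb E_am(z)$. So the expected squared Frobenius distance between its sample average and $I$ is at most
$$\frac{(d+1)^k\,\big(\mathbb E_am(z)^2\big)^2}{n}.$$
By Assumption 3.4, the $L^{4k}$ norm of $|z|$ is at most $C\sqrt{dk}+B$. The numerator is therefore $(dk(1+B))^{O(k)}$. Markov's inequality and a union bound show that, with probability at least $1-\delta$, the distance is at most $\frac12$ for every label. ∎

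From now on we assume (5). Fix one iteration of the while loop, with its values $\theta_0>\varepsilon$, $\rho$ and $\sigma$. For an $r$-dimensional subspace $V$, define the potential
$$\Phi(V)=\|\Pi_{V^\perp}\Pi_S\|_F^2=r-\operatorname{tr}(\Pi_V\Pi_S).$$
It satisfies $0\le\Phi(V)\le r\operatorname{dist}(V,S)^2$.

### C.2 A failing node makes progress

**Lemma C.2.** *If $\Phi(V)\le\rho^2$ and $V$ does not pass, then steps 2 and 3 produce a child $V'$ with $\Phi(V')\le\Phi(V)-\rho^2/(16k)$.*

*Proof.* Let $a,b,p$ be the maximizers at $V$. By (5),
$$\|p\|_a^2>2e^{2\Lambda}\|p\|_b^2.\tag{6}$$

**Step 1: Compare two values of the concept features.** Let $A=(\sigma/\rho)\Pi_{V^\perp}\Pi_S$. Since $\Phi(V)\le\rho^2$, we have $\|A\|_{\rm op}\le\sigma$. So $\sigma G$ has the law of $AG_1+G_2$, where $G_1\sim N(0,I)$ and $G_2\sim N(0,\sigma^2I-AA^\top)$ are independent.

Fix $\zeta\in\mathbb R^d$ and $v,v'\in S$ of norm at most $B$. Condition on $G_2$, and set
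$$f(g)=p(\zeta+G_2+Ag),\qquad h=\rho v/\sigma,\qquad h'=\rho v'/\sigma .$$
Because $p=p\circ\Pi_{V^\perp}$ and $Ah=\Pi_{V^\perp}v$, we have $f(G_1+h)=p(\zeta+v+AG_1+G_2)$. The same holds for $h'$ and $v'$. Also $|h-h'|\le2B\rho/\sigma\le\sqrt\Lambda$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\big(\mathbb Ef(G_1+h)\big)^2=\Big(\mathbb E\big[f(G_1+h')\,e^{(h-h')\cdot G_1-|h-h'|^2/2}\big]\Big)^2\le e^{\Lambda}\,\mathbb Ef(G_1+h')^2 .$$
By (F2), the left side is at least $\mathbb Ef(G_1+h)^2-\mathbb E|\nabla f(G_1+h)|^2$. Since $\nabla p\in V^\perp$, we have $\nabla f=A^\top\nabla p=(\sigma/\rho)\Pi_S\nabla p$. Averaging over $G_2$ and then minimizing over $v'$ gives
$$\mathbb Ep(\zeta+v+\sigma G)^2-\frac{\sigma^2}{\rho^2}\,\mathbb E|\Pi_S\nabla p(\zeta+v+\sigma G)|^2\le e^\Lambda\,\Psi(\zeta),\tag{7}$$
where
$$\Psi(\zeta)=\min_{v'\in S,\ |v'|\le B}\mathbb Ep(\zeta+v'+\sigma G)^2\ge0 .$$

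**Step 2: Find a direction correlated with $S$.** Let $M$ be the population version of $\hat M$. Substitute $\zeta=z_m$ and $v=z_p$ in (7), and average over class $a$. By Assumption 3.2,
$$\mathbb E_a\Psi(z_m)\le\Gamma\,\mathbb E_b\Psi(z_m)\le\Gamma\|p\|_b^2.$$
Since $\Gamma\le e^\Lambda$, it follows that
$$\|p\|_a^2-\frac{\sigma^2}{\rho^2}\operatorname{tr}(\Pi_SM)\le e^{2\Lambda}\|p\|_b^2 .$$
Applying (F2) conditionally on $z$ gives $\sigma^2\operatorname{tr}M\le k\|p\|_a^2$. Together with (6), this yields
$$\operatorname{tr}(\Pi_SM)>\frac{\rho^2}{2\sigma^2}\|p\|_a^2\ge\frac{\rho^2}{2k}\operatorname{tr}M .$$
Directional derivatives of $p$ have degree at most $k$, so (5) gives $\frac12M\preceq\hat M\preceq2M$. Hence $\hat M\ne0$ and $\operatorname{tr}(\Pi_S\hat M)\ge\frac{\rho^2}{8k}\operatorname{tr}\hat M$. Expanding both traces in the eigenbasis, we find an eigenvector $x$ with positive eigenvalue and
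$$|\Pi_Sx|^2\ge\frac{\rho^2}{8k}.$$
It lies in the range of $\hat M$, so $x\perp V$.

**Step 3: Give a direction back.** The space $V+\mathbb Rx$ has dimension $r+1$, so it contains a unit vector orthogonal to $S$. The nearest net point $y$ has $|\Pi_Sy|^2\le\rho^2/(16k)$. The corresponding child satisfies $\Pi_{V'}=\Pi_V+xx^\top-yy^\top$. Therefore
$$\Phi(V')=\Phi(V)-|\Pi_Sx|^2+|\Pi_Sy|^2\le\Phi(V)-\frac{\rho^2}{16k}.\qquad∎$$

### C.3 A passing node is accurate

**Lemma C.3.** *If $C_1$ is large enough, every passing node $V$ satisfies $\operatorname{dist}(V,S)\le\theta_0/2$.*

*Proof.* By (5), every polynomial $p=p\circ\Pi_{V^\perp}$ of degree at most $k$ satisfies
$$\|p\|_a^2\le32e^{2\Lambda}\|p\|_b^2\quad\text{for all }a,b.\tag{8}$$
Suppose $\theta=\operatorname{dist}(V,S)>\theta_0/2$. Choose a unit $w\perp V$ with $|\Pi_Sw|=\theta$, and take its sign and the labels $a,b$ from Lemma 3.1(2). Put $t=5\Lambda/(\gamma\theta)$ and $f(z)=e^{tw\cdot z}$. The noise contributes the same factor to $\|f\|_a$ and $\|f\|_b$, so Lemma 3.1 gives
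$$\|f\|_a^2\ge\frac\alpha\Gamma e^{10\Lambda}\|f\|_b^2\ge e^{9\Lambda}\|f\|_b^2.\tag{9}$$

We approximate $f$ by $p(z)=\sum_{j\le k}(tw\cdot z)^j/j!$. By (1) and the definition of $\sigma$,
$$t\theta B\le10L,\qquad(t\sigma)^2\le\max\Big\{\frac{100\Lambda^2}{\gamma^2\varepsilon^2},\ \frac{400\,r\Lambda B^2}{\gamma^2}\Big\}\le400L .$$
In each class $i$, the $L^{2j}$ norm of $w\cdot(z+\sigma G)$ is at most $\theta B+C\sigma\sqrt j$. Using $j!\ge(j/e)^j$ and $k\ge C_1L$,
$$\|f-p\|_i\le\sum_{j>k}\Big(\frac{e\,t\theta B}{j}+\frac{eC\,t\sigma}{\sqrt j}\Big)^j\le\sum_{j>k}2^{-j}=2^{-k}.$$
Jensen's inequality, $\mathbb E_i|w\cdot z_m|\le2$ and (1) give
$$\|f\|_i\ge e^{-t\theta B-2t}\ge e^{-10L-40\sqrt L}\ge e^{-90L}.$$
For $C_1$ large, therefore, $\|f-p\|_i\le\frac12\|f\|_i$ in every class. Now (9) gives $\|p\|_a^2\ge\frac19e^{9\Lambda}\|p\|_b^2>0$. This contradicts (8), because $e^{7\Lambda}>288$. ∎

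### C.4 Proof of Theorem 3.3

We show by induction that $\operatorname{dist}(W,S)\le\theta_0$. This holds initially, when $\theta_0=1$.

If it holds at the start of an iteration, the root has $\Phi(W)\le\rho^2$. Follow the children supplied by Lemma C.2. The potential drops by at least $\rho^2/(16k)$ at each failing node and is never negative. So this path reaches a passing node at depth at most $16k$. By Lemma C.3, whichever passing node the algorithm selects is within $\theta_0/2$ of $S$. This completes the induction, and at termination $\theta_0\le\varepsilon$.

There are $\lceil\log_2(1/\varepsilon)\rceil$ iterations. Since $k\ge r$ for $C_1$ large, grids give nets of size $(k/\varepsilon)^{O(r)}$. Each tree thus has $(d(k/\varepsilon)^r)^{O(k)}$ nodes. Each node forms and solves at most $K^2$ generalized eigenvalue problems of size at most $(d+1)^k$, whose matrices are positive definite because of the smoothing. With the sample size of Lemma C.1, this gives the stated cost. ∎

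## D Lower Bounds: Setup and Proofs

### D.1 Hiding a shift inside a correlation

Let $\varphi$ be the standard normal density. In this appendix, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure.

**Lemma D.1.** *Let $\Gamma\ge2$ and $0<h\le1$. Put $x_0=\log\Gamma/(4h)$, $k=\lfloor x_0^2/20\rfloor$ and $\psi(x)=\varphi(x-h)$. If $x_0$ exceeds a universal constant, there is a probability density $\nu=(1+g)\varphi$ such that:*

1. *$\Gamma^{-1}\le\nu/\psi\le\Gamma$ and $\nu\le\frac54\varphi+\psi$;*
2. *$g$ is orthogonal to all polynomials of degree at most $k$;*
3. *$\|g\|^2\le e^{-x_0^2/3}$.*

*Proof.* Let $g_0=(\psi/\varphi-1)\mathbf 1_{|x|>x_0}$. Since $\psi(x)^2/\varphi(x)=e^{h^2}\varphi(x-2h)$, for large $x_0$ we have
$$\|g_0\|^2\le\int_{|x|>x_0}\Big(\frac{\psi^2}\varphi+\varphi\Big)\le2e^{1-(x_0-2)^2/2}+2e^{-x_0^2/2}\le e^{-2x_0^2/5}.$$
Let $I=[-x_0/2,x_0/2]$. For $p$ of degree at most $k$, the Cauchy–Schwarz inequality and (F2) give
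$$\|p\mathbf 1_{I^c}\|^2\le3^k\sqrt2\,e^{-x_0^2/16}\|p\|^2\le\tfrac12\|p\|^2,$$
where we used $(\log3)/20<1/16$.

The form $\langle q\mathbf 1_I,p\rangle$ is an inner product on these polynomials. So there is a polynomial $q$ of degree at most $k$ with $\langle q\mathbf 1_I,p\rangle=-\langle g_0,p\rangle$ for all such $p$. Taking $p=q$ gives $\frac12\|q\|^2\le\|g_0\|\|q\|$, so $\|q\|\le2\|g_0\|$. By (F3), for $x\in I$,
$$|q(x)|\le2\sqrt{k+1}\,e^{x_0^2/16}\,\|q\|\le\tfrac14 .$$

Set $g=g_0+q\mathbf 1_I$. Claim 2 holds by construction, and in particular $\nu$ integrates to one. Claim 3 follows from $\|g\|\le3\|g_0\|$.

For $|x|>x_0$, we have $\nu=\psi$. For $|x|\le x_0$, we have $\nu/\varphi\in[\frac34,\frac54]$ and
$$|\log(\varphi/\psi)|\le hx_0+h^2/2\le\tfrac12\log\Gamma.$$
Claim 1 follows because $\sqrt\Gamma>4/3$. ∎

### D.2 The instances

Put $s=5\varepsilon\le1$ and $h=4\gamma s$. If $\gamma\varepsilon\le c$, then Lemma D.1 applies, and
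$$x_0^2=\Big(\frac{\log\Gamma}{80\gamma\varepsilon}\Big)^2\in\big[cL,\ L/6400\big].$$
Let $m=d-1$. In every instance $y_p\in\{0,1\}$ and
$$z=(X/4,\ \gamma y_p)\in\mathbb R^m\times\mathbb R,$$
with $X\sim N(0,I_m)$ in class $0$. The last coordinate separates the labels.

**The null instance.** In class $1$, again $X\sim N(0,I_m)$. We take $z_m=(X/4,0)$, and the concept subspace $S_0$ is the last coordinate axis.

**Instance $u$, for a unit vector $u\in\mathbb R^m$.** In class $1$, $X$ has density $1+g_u$ relative to $N(0,I_m)$, where $g_u(x)=g(u\cdot x)$. We take
$$z_p=\gamma y_p\,(su,1),\qquad z_m=\big((X-hy_pu)/4,\ 0\big),\qquad S_u=\mathbb R\,(su,1).$$

The null instance clearly satisfies the assumptions. In instance $u$, Assumptions 3.1 and 3.3 hold with $B=2\gamma$, $\alpha=1$ and $T=0$, and $z_m$ lies in a complement of $S_u$. The ratio of the two class densities of $X-hy_pu$ at $x$ is $(\nu/\psi)(u\cdot x+h)$, so Assumption 3.2 holds.

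Assumption 3.4 is trivial in class $0$, and in class $1$ for $t\le1$. For $t\ge1$, the bound $\nu\le\frac54\varphi+\psi$ gives
$$P_1(|w\cdot z_m|\ge t)\le\tfrac92e^{-(4t-1)^2/2}\le2e^{-t^2/2}.$$

Finally, the subspaces are well separated. For unit vectors with nonnegative inner product, the sine of their angle is at least their distance divided by $\sqrt2$. Hence
$$\operatorname{dist}(S_u,S_{u'})\ge\frac s2|u-u'|,\qquad\operatorname{dist}(S_u,S_0)=\frac{s}{\sqrt{1+s^2}}>2\varepsilon.\tag{10}$$

### D.3 Proof of Theorem 3.4 and of Theorem 3.5, claim 3

**Samples.** A spherical cap $\{u':u\cdot u'\ge\frac12\}$ has measure at most $e^{-m/8}$. So there are at least $e^{m/8}$ unit vectors at pairwise distance at least one. Draw $u$ uniformly from them. By (10), an $\varepsilon$-removal determines $u$.

The Kullback–Leibler divergence of the sample under instance $u$ from the sample under the null is at most $n\|g\|^2$. This also bounds the mutual information between $u$ and the sample. Fano's inequality gives
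$$n\|g\|^2\ge\frac23\cdot\frac m8-\log2\ge\frac d{24}.$$
Hence $n\ge\frac d{24}e^{x_0^2/3}\ge d\,e^{cL}$.

**Computation.** Draw $u,u'$ independently and uniformly from the sphere, and put $j=k+1$. By Lemma D.1 and (F3), $|\langle g_u,g_{u'}\rangle|\le|u\cdot u'|^{j}$. Also
$$\mathbb E(u\cdot u')^{2j}\le\frac{(2j-1)!!}{m^j}\le\Big(\frac jm\Big)^j.$$

Queries to class $0$ have the same value in all instances. A query to class $1$ is a function $f$ of $X$ with $|f|\le1$. Its value in instance $u$ differs from its null value by $D_u=\langle f,g_u\rangle$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb ED_u^2=\big\langle f,\mathbb E[D_ug_u]\big\rangle\le\big(\mathbb E\,D_uD_{u'}\langle g_u,g_{u'}\rangle\big)^{1/2}\le\big(\mathbb ED_u^2\big)^{1/2}\big(\mathbb E\langle g_u,g_{u'}\rangle^2\big)^{1/4}.$$
Thus $\mathbb ED_u^2\le(j/m)^{j/2}$.

Run the method with exact null answers. Its queries are then independent of $u$. By Markov's inequality and a union bound, all answers are also valid for instance $u$, except with probability $J\eta^{-2}(j/m)^{j/2}$.

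On this run the output is within $\varepsilon$ of $S_0$ with probability at least $2/3$. By (10), such an output is wrong for instance $u$. Since the method fails with probability at most $1/3$ on every instance,
$$J/\eta^2\ge\tfrac13\,(m/j)^{j/2}.$$
We have $cL\le j\le L/6400$ and $d\ge L^2$, so $m/j\ge9\sqrt d$. The right side is therefore at least $d^{j/4}\ge d^{\,cL}$. This proves Theorem 3.4.

**Detection.** Take $\gamma=1$ and $\varepsilon=\Delta/5$, and let the model's score be the first coordinate of $z$. In the null instance $Y^1=Y^0$. When $u$ is the first basis vector, $Y^1=Y^0+\Delta$. In both cases $Y^0$ is a coordinate of $z_m$, so it satisfies Assumptions 3.2 and 3.4.

By Pinsker's inequality, the two sample laws have total variation distance at most $\sqrt{n\|g\|^2/2}$. A test with both error probabilities at most $1/3$ needs this distance to be at least $1/3$. Hence
$$n\ge\tfrac29e^{x_0^2/3}\ge e^{c\Lambda^2/\Delta^2}.\qquad∎$$
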